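# Estimation with Moment Inequalities: The Largest Asymptotically Harmless Fraction of the Empirical Likelihood Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained moment selection tilts the empirical distribution until it satisfies a set of moment inequalities. Even when the inequalities are true, this can make some moments less accurately estimated. This paper determines how much of the tilt can be applied without such a loss. Suppose that the data are i.i.d., the covariance matrix of the moment functions has rank at most a fixed $d\ge3$, and their standardized linear combinations have uniformly bounded $2+\delta$ moments. If a fraction $\omega\le 2/(d-1)$ of the empirical likelihood tilt is applied, the absolute error of every moment is asymptotically no larger than that of the sample mean, in the sense of stochastic dominance and uniformly over the null. When the number of inequalities is unrestricted, no larger fraction has this property. The proof rests on an exact inequality for projections of spherically symmetric vectors onto convex sets. In the Gaussian model with $d$ independent moments, we also study arbitrary estimators that give this guarantee for all nonnegative combinations of the moments. They move the moments by $O(1/d)$ on average when the means are bounded away from zero, and for $d\ge4$ they cannot always satisfy the inequalities.

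## 1 Introduction

Many economic models imply inequality restrictions on expectations. Entry games with several equilibria are a leading example (Ciliberto and Tamer, 2009). At a hypothesized parameter value $\theta$, the restrictions take the form

$$E\,g_j(W_i,\theta)\ge0,\qquad j=1,\dots,J.\tag{1.1}$$

Generalized moment selection (GMS) tests of (1.1) use sample means to decide which moments are positive, and omit those moments from the critical value (Andrews and Soares, 2010). The constrained moment selection (CMS) procedure of Tabri and Walker (2020) uses instead the means under the empirical likelihood weights that satisfy (1.1).

Tabri and Walker motivate CMS by arguing that a positive moment is estimated more accurately once the true restrictions are imposed. Their theorems do not rely on this argument, and it fails in general: corrections made for different inequalities can accumulate in one moment. This raises the question we study. *How far can the empirical distribution be tilted before some moment is estimated less accurately?*

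We consider the weights that lie a fraction $\omega$ of the way from the uniform weights to the empirical likelihood weights. Let $d\ge3$ be a fixed bound on the rank of the covariance matrix of the moment functions. Under (1.1), i.i.d. sampling and a uniform $2+\delta$ moment condition, the answer is

$$\omega_d=\frac{2}{d-1}.$$

For $\omega\le\omega_d$, each moment is asymptotically at least as likely as its sample mean to lie within any given number of standard errors of the truth. For each larger $\omega\le1$, this fails in some normal model of rank $d$ with finitely many inequalities. If we insist on a nonsingular covariance matrix, so that $d=J$, we locate the largest harmless fraction only within a factor $\pi$.

We draw two further conclusions. First, at any fixed selection threshold, a selection rule based on the damped weights is asymptotically no worse than GMS according to the sum of two error probabilities, defined in Section 3.4. CMS can be worse when $J\ge6$. Second, the small size of $\omega_d$ is not peculiar to linear damping. In the Gaussian model with $d$ independent moments whose means are bounded away from zero, no harmless estimator moves the average moment by more than $O(1/d)$.

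The closest earlier work concerns the restricted maximum likelihood estimator of a normal mean, which is a projection. The criterion we use is the universal domination of Hwang (1985). Kelly (1989) and Hwang and Peddada (1994) establish it for particular coordinates under order restrictions, and Lee (1988) shows that projection can increase the risk of a coordinate. Guarantees for *every* linear function have been published for small problems. Rueda and Salvador (1995) treat quadratic loss with one or two inequalities, Iwasa and Moritani (2002) treat concentration probabilities for convex sets in the plane, and Shinozaki and Chang (1999) show that on the orthant, under quadratic loss, the guarantee holds exactly up to dimension four. Fernández, Rueda and Salvador (1999) exhibit losses along the axis of a circular cone. Our counterexamples adapt the designs of these last two papers.

More recently, Freyberger and Kappenberg (2026) choose the metric of the projection subject to a no-harm condition for one given quadratic loss. Hansen (2016) shrinks toward a restricted estimator to lower an aggregate risk. We keep the metric and shorten the step. Our contribution concerns dimensions $d\ge4$, in which the full projection can do harm. There we obtain the exact step that protects every linear function, under every loss that is nondecreasing in absolute error, for every convex restriction.

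Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives a numerical illustration, and Section 5 concludes. Proofs are in the Appendix.

Throughout, $N$ is a standard normal variable with distribution function $\Phi$ and density $\phi$, and $x^\pm=\max\{\pm x,0\}$. For a closed convex set $C$, $\Pi_C$ is the Euclidean projection onto $C$, and $r_C(z)=z-\Pi_Cz$. Inequalities between vectors hold coordinatewise.

## 2 Setup

### 2.1 Moment Inequality Model

Fix $\theta$ and write $g_i\in\mathbb R^J$ for the vector of moment functions at $W_i$. We wish to estimate the expectation of a scalar $f_i=f(W_i)$. The main case is that $f$ is one of the moment functions. The pairs $(g_i,f_i)$ are i.i.d. copies of $(g,f)$.

**Definition 1.** Fix an integer $d\ge3$ and constants $\delta>0$ and $M<\infty$. Let $\mathcal P_d$ be the set of distributions of $(g,f)$, with $J$ finite but otherwise arbitrary, that have finite variances and satisfy:

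1. $Eg\ge0$.
2. $\operatorname{Var}(g)$ has rank at most $d$, and $\sigma_f^2:=\operatorname{Var}(f)>0$.
3. $E|Y-EY|^{2+\delta}\le M\operatorname{Var}(Y)^{1+\delta/2}$ for $Y=f$ and for every linear combination $Y$ of the coordinates of $g$.

The model of Tabri and Walker (2020, Definition 1) bounds the determinant of the correlation matrix away from zero. With $f=g_j$, it is therefore contained in $\mathcal P_d$ for $d=\max\{J,3\}$ and a suitable $M$. We do not need their Assumption T. The rank can be much smaller than $J$. In a game with $K$ outcomes and no covariates, it is at most $K-1$ however many inequalities are used.

### 2.2 The Damped Tilt

Let $\acute p$ solve

$$\max_{p}\Big\{\sum_{i=1}^n\ln p_i:\ \sum_{i=1}^np_ig_i\ge0,\ \sum_{i=1}^np_i=1,\ p_i>0\Big\},\tag{2.1}$$

and set $\acute p_i=1/n$ if (2.1) is infeasible (see Owen, 2001). For $\omega\in[0,1]$, define

$$\tilde p_i=\frac{1-\omega}{n}+\omega\acute p_i,\qquad \tilde f_n=\sum_{i=1}^n\tilde p_if_i.$$

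The choice $\omega=0$ gives the sample mean $\hat f_n$ used by GMS, and $\omega=1$ gives the estimator used by CMS. The standardized errors are

$$\hat U_n=\sqrt n(\hat f_n-Ef)/\sigma_f,\qquad \tilde U_n=\sqrt n(\tilde f_n-Ef)/\sigma_f.$$

## 3 Main Results

### 3.1 Accuracy of Damped Projections

In large samples, the tilt acts as a projection onto a convex set that contains the true mean. We place that mean at the origin and begin with an exact result.

**Theorem 1.** *Let $d\ge3$ and $0\le\omega\le2/(d-1)$. Let $Z$ be spherically symmetric in $\mathbb R^d$, and let $C\subseteq\mathbb R^d$ be closed and convex with $0\in C$. Then, for every $a\in\mathbb R^d$ and $t>0$,*

$$P\big(|a^\top(Z-\omega\,r_C(Z))|\le t\big)\ \ge\ P\big(|a^\top Z|\le t\big).$$

*Proof.* See Appendix B.1.

The damped estimator thus has weakly smaller risk under every loss that is nondecreasing in absolute error. For example, take a normal linear regression with $d\ge3$ coefficients and a true closed convex restriction on them. Moving the least squares estimator a fraction $2/(d-1)$ toward its constrained version weakly improves every linear combination of the coefficients, at every sample size.

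**Remark 1.** The improvement is typically strict. Let $Z\sim N(0,I_d)$ and $\|a\|=1$. The mean squared error is quadratic in $\omega$, equals one at $\omega=0$, and is at most one at $\omega_d$. For $\omega\le\omega_d$ it is therefore at most $1-\omega(\omega_d-\omega)E(a^\top r_C(Z))^2$.

### 3.2 Uniform Accuracy of the Damped Tilt

**Theorem 2.** *If $0\le\omega\le2/(d-1)$, then*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_d}\ \inf_{t>0}\ \Big\{P(|\tilde U_n|\le t)-P(|\hat U_n|\le t)\Big\}\ge0.$$

*Proof.* See Appendix B.2.

One set of weights serves all targets $f$. The fraction depends on the model only through $d$, so it requires no knowledge of the correlations or of which inequalities bind.

### 3.3 Sharpness

The next result shows that $\omega_d$ cannot be raised. Its second part uses the following design, in which $W\sim N(0,I_J)$ and $\epsilon\in(0,1)$:

$$g_j=W_j\quad(j<J),\qquad g_J=1+\sqrt{1-\epsilon^2}\,W_J+\frac{\epsilon}{\sqrt{J-1}}\sum_{j<J}W_j.\tag{3.1}$$

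The correlation matrix is nonsingular with nonnegative entries. The last moment is positive and the others bind.

**Theorem 3.** *Fix $t>0$ and $\omega\le1$.*

1. *If $d\ge4$ and $\omega>2/(d-1)$, there are a finite $J$ and a sequence of normal distributions $P_n$ for $g$, with nonnegative means and a fixed covariance matrix of rank $d$, such that for $f=g_1$,*
$$\limsup_{n\to\infty}\big\{P_n(|\tilde U_n|\le t)-P_n(|\hat U_n|\le t)\big\}<0.$$
2. *If $\omega>2\pi/(J-2+\pi)$, the same conclusion holds in design (3.1), with $f=g_J$, for all sufficiently small $\epsilon$.*

*Proof.* See Appendix B.3.

Part 1 shows that $2/(d-1)$ is the exact threshold, even if only one value of $t$ is of interest. Part 2 applies to the full tilt when $J\ge6$. For nonsingular models with $J\ge6$, Theorems 2 and 3 place the largest harmless fraction between $2/(J-1)$ and $2\pi/(J-2+\pi)$.

### 3.4 Accuracy of Moment Selection

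Fix a threshold $\kappa>0$. As in Andrews and Barwick (2012), we do not let it diverge, so that selection errors remain visible in the limit.

To decide on moment $j$, impose only the other inequalities $g_{-j}$ in (2.1) and take $f=g_j$. Omit the moment if $\sqrt n\tilde f_n/\hat\sigma_{j}>\kappa$, where $\hat\sigma_j$ is its sample standard deviation. For $\omega=0$ this is the GMS rule. For $\omega=1$ it is the CMS rule whenever the full problem (2.1) is feasible. Indeed, if either the full or the relaxed problem gives moment $j$ a positive mean, the two problems have the same solution.

Suppose $Eg_j=0$. Let $\mathrm{Err}_n(\omega,P)$ be the sum of two probabilities:

- the probability of omitting moment $j$;
- the probability of retaining it after the constant $2\kappa\sigma_f/\sqrt n$ is added to $g_j$.

The threshold lies midway between these two standardized means. Adding a larger constant only lowers the second probability.

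**Theorem 4.**

1. *Let $P$ range over the distributions with $Eg_j=0$ under which $(g_{-j},g_j)$ satisfies Definition 1. Then $\mathrm{Err}_n(0,P)\to2(1-\Phi(\kappa))$ uniformly in $P$, and for $0\le\omega\le2/(d-1)$,*
$$\limsup_{n\to\infty}\sup_P\mathrm{Err}_n(\omega,P)\le2(1-\Phi(\kappa)).$$
2. *If $J\ge6$, there is a normal distribution $P$, whose correlation matrix is nonsingular with nonnegative entries, such that $\lim_n\mathrm{Err}_n(1,P)>2(1-\Phi(\kappa))$.*

*Proof.* See Appendix B.4.

These comparisons concern selection under the null. We make no claim about the size or power of the resulting tests. In particular, damping shrinks the adjustment that produces the power gains reported by Tabri and Walker.

### 3.5 Bounds for Arbitrary Estimators

One might hope that a nonlinear rule could make much more use of the inequalities. We examine this in the model $X\sim N(h,I_d)$, $h\ge0$. Call a measurable estimator $\tilde h=\tilde h(X)$ *harmless* if

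$$P_h\big(|a^\top(\tilde h-h)|\le t\big)\ge P_h\big(|a^\top(X-h)|\le t\big)\qquad\text{for all }h\ge0,\ a\ge0,\ t>0.$$

By Theorem 1, the damped estimator $X+\omega_dX^-$ is harmless.

**Theorem 5.** *Every harmless estimator has the following properties.*

1. *$\tilde h\ge X$ almost surely.*
2. *$\sum_jh_j\,E_h|\tilde h_j-X_j|\le2$ for every $h\ge0$.*
3. *If $\min_jh_j\ge c>0$, then $E_h\|\tilde h-h\|^2\ge d-4c^{-1}\sqrt{2\ln d}-1/2$.*
4. *If $d\ge4$, then $P_h(\tilde h\ge0)<1$ for every $h$.*

*Proof.* See Appendix B.5.

At $h=(1,\dots,1)$, part 2 limits the average adjustment to $2/d$. The damped estimator has average adjustment $\omega_dE(N-1)^+>0.16/d$ there, so its order is the largest possible. At the same point, the full projection lowers total risk by a fixed fraction of $d$, whereas part 3 limits a harmless estimator to a reduction of order $\sqrt{\ln d}$. Part 4 shows that the failure of the damped estimator to satisfy the inequalities cannot be repaired.

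## 4 Numerical Illustration

In design (3.1), the limiting distributions are explicit (Appendix B.3). The limiting error of a binding moment has second moment $1-\omega+\omega^2/2$. That of the positive moment has second moment

$$1+\epsilon^2\Big(\omega^2\,\frac{J-2+\pi}{2\pi}-\omega\Big).$$

Table 1 evaluates these formulas at $\epsilon^2=1/2$. The value for the sample mean is one.

**Table 1.** Second moments of the limiting errors, with damping fraction $2/(J-1)$.

| $J$ | Fraction | Binding: CMS | Binding: damped | Positive: CMS | Positive: damped |
|---|---|---|---|---|---|
| 4 | 0.667 | 0.500 | 0.556 | 0.909 | 0.849 |
| 6 | 0.400 | 0.500 | 0.680 | 1.068 | 0.891 |
| 10 | 0.222 | 0.500 | 0.802 | 1.387 | 0.933 |
| 25 | 0.083 | 0.500 | 0.920 | 2.580 | 0.973 |
| 50 | 0.041 | 0.500 | 0.960 | 4.570 | 0.986 |

The full tilt halves the risk of each binding moment, but its risk for the positive moment grows linearly in $J$. The damped tilt improves both, by amounts that decline with $J$.

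## 5 Conclusion

In the model of Definition 1, the fraction $2/(d-1)$ of the empirical likelihood tilt is asymptotically harmless for every moment, and no larger fraction is harmless for all normal models of rank $d$. Theorem 5 shows that, with many independent Gaussian moments, substantial use of the inequalities must come at the expense of some linear combination.

Two questions remain open. One is the exact fraction when $J$ is prescribed and the covariance matrix is nonsingular. The other is whether Theorem 1 extends from intervals for one linear function to all symmetric convex sets, which would cover simultaneous confidence bands.

# Appendix

## A Outline

Appendix B proves the theorems. Appendix C contains the geometric lemmas used for Theorem 1, and Appendix D the asymptotic lemmas used for Theorems 2–4.

We repeatedly use the fact that $\Pi_C$ is 1-Lipschitz, together with the variational inequality

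$$\langle r_C(z),\ \Pi_Cz-x\rangle\ge0\qquad\text{for all }x\in C.\tag{A.1}$$

## B Proofs of Theorems

### B.1 Theorem 1

**Outline.** We prove the inequality on each meridian of each sphere, with $a$ as the pole. If the error never rises from below $-t$ to above $t$ along the meridian, all large errors lie in one small cap. Otherwise we compare $C$ with a line through the origin, and show that the rise occupies a long enough arc.

**Step 1: Reduction to a meridian.** We may assume $\|a\|=1$ and $\omega>0$. After conditioning on $\|Z\|$ and rescaling $C$ and $t$, we may take $Z$ uniform on the unit sphere. Since $\|\Pi_Cz\|\le\|z\|$, the claim is then trivial for $t\ge1$. So let $t<1$ and put $\tau=\arcsin t$.

Write points of the sphere as $z(\alpha)=a\sin\alpha+e\cos\alpha$, with $|\alpha|\le\pi/2$ and $e$ a unit vector orthogonal to $a$. Given $e$, the law of $\alpha$ is proportional to $\nu(d\alpha)=\cos^p\alpha\,d\alpha$, where $p=d-2\ge1$. The hypothesis on $\omega$ reads $(p+1)\omega\le2$. Fix $e$ and define the continuous function

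$$U(\alpha)=\sin\alpha-\omega\,a^\top r_C(z(\alpha)).$$

It suffices to show that

$$\nu\{|U|\le t\}\ge\nu[-\tau,\tau].\tag{B.1}$$

Taking $x=0$ in (A.1) gives $\|r_C(z)-z/2\|\le1/2$, and hence

$$|2a^\top r_C(z(\alpha))-\sin\alpha|\le1.\tag{B.2}$$

**Step 2: No upward crossing.** Let $E_+=\{U>t\}$ and $E_-=\{U<-t\}$. Suppose that no point of $E_-$ is smaller than a point of $E_+$.

Put $\lambda=(1-\omega/2)^{-1}\in(1,2]$. By (B.2), $E_+$ lies in the cap $\{1-\sin\alpha\le\lambda(1-t)\}$, and $E_-$ lies in its mirror image. If $E_+$ is nonempty, then $E_-$ lies above it, and so in the first cap as well. In all cases one of the two caps contains $E_+\cup E_-$.

The $\nu$-measure of $\{1-\sin\alpha\le x\}$ is $G(x)=\int_0^x\{y(2-y)\}^{(p-1)/2}dy$. A change of variables gives $G(\lambda x)\le\lambda^{(p+1)/2}G(x)$ for $0\le x\le1$. By Bernoulli's inequality,

$$\lambda^{-(p+1)/2}\ge1-(p+1)\omega/4\ge1/2.$$

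Therefore $\nu(E_+\cup E_-)\le2G(1-t)=\nu\{|\alpha|>\tau\}$, which is (B.1).

**Step 3: An upward crossing.** In the remaining case, continuity gives $\alpha_0<\alpha_1$ such that $U(\alpha_0)=-t$, $U(\alpha_1)=t$ and $|U|\le t$ on $[\alpha_0,\alpha_1]$. Let $\beta$ be the midpoint of this interval and $\gamma$ its half-length. Replacing $a$ by $-a$ if necessary, assume $\beta\ge0$.

If $\alpha_0\le-\tau$, the interval contains $[-\tau,\tau]$ and (B.1) holds. Otherwise $\sin\alpha_0>U(\alpha_0)$, so $q:=a^\top r_C(z(\alpha_0))>0$. Using (B.2), define $\psi$ by

$$2\psi=\alpha_0+\arcsin(2q-\sin\alpha_0).$$

Then $0<\psi<\pi/2$, $\cos(\alpha_0-2\psi)\ge0$, and $q=\sin\psi\cos(\alpha_0-\psi)$. Define

$$\ell(\alpha)=\sin\alpha-\omega\sin\psi\cos(\alpha-\psi)=R\sin(\alpha-b),$$

where $R>0$ and $b\in(0,\pi/2)$ are given by

$$R\cos b=A:=1-\omega\sin^2\psi,\qquad R\sin b=\omega\sin\psi\cos\psi.$$

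This is the function that $U$ would be if $C$ were the line spanned by $a\cos\psi-e\sin\psi$. We have $\ell(\alpha_0)=-t$. Also $b\le\psi$, because $\omega\le1$.

We claim that $\ell(\alpha_1)\ge t$. If $\beta\ge\psi$, this follows from

$$\ell(\alpha_0)+\ell(\alpha_1)=2R\sin(\beta-b)\cos\gamma\ge0.$$

If $\beta<\psi$, Lemma C.1 gives $\ell(\alpha_1)\ge U(\alpha_1)=t$.

Put $\gamma_0=\arcsin(t/R)$. Both $\alpha_0-b$ and $\alpha_1-b$ lie in $(-\pi,\pi/2)$, so $\ell(\alpha_0)=-t$ and $\ell(\alpha_1)\ge t$ imply

$$[b-\gamma_0,\ b+\gamma_0]\subseteq[\alpha_0,\alpha_1].\tag{B.3}$$

**Step 4: The measure of the arc.** Since $2-\omega\ge1$, Bernoulli's inequality gives

$$R^2=1-(2-\omega)\,\omega\sin^2\psi\le A^{2-\omega}.$$

Since $0<A\le1$ and $(p+1)(1-\omega/2)\ge p$, it follows that $R^{p+1}\le A^p$. Equivalently, $R\le\cos^pb$. Thus $t=R\sin\gamma_0\le\cos^pb\,\sin\gamma_0$. Lemma C.2 and (B.3) now give (B.1). ∎

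### B.2 Theorem 2

**Outline.** Lemma D.1 replaces the tilt by a damped projection, to which we apply Theorem 1.

**Step 1.** Take any sequences $P_n\in\mathcal P_d$ and $t_n>0$. It suffices to show that every subsequence has a further subsequence along which the difference in braces has nonnegative lower limit.

In the notation of Lemma D.1, we may thus assume that the rank $k$ is constant and that $\rho_n\to\rho$, with $\|\rho\|\le1$. If $k=0$ the two estimators coincide, so let $k\ge1$. By Lyapunov's theorem, $(Z_n,\hat U_n)$ converges in distribution to $(Z,Y)$, where

$$Y=\rho^\top Z+(1-\|\rho\|^2)^{1/2}N$$

and $Z\sim N(0,I_k)$ is independent of $N$. By Skorokhod's representation, we may assume that this convergence, and that of the remainder in Lemma D.1, hold almost surely. The maps $r_{C_n}$ are uniformly Lipschitz and vanish at zero. Hence $\tilde U_n-U_n^*\to0$, where

$$U_n^*=\rho^\top(Z-\omega\,r_{C_n}(Z))+(1-\|\rho\|^2)^{1/2}N.$$

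**Step 2.** Apply Theorem 1 to $C_n\times\mathbb R^{d-k}$. It shows that $|\rho^\top(Z-\omega r_{C_n}(Z))|$ is stochastically no larger than $|\rho^\top Z|$. For each $\sigma\ge0$, the probability $P(|m+\sigma N|\le t)$ is nonincreasing in $|m|$. Therefore $P(|U_n^*|\le t)\ge P(|N|\le t)$ for all $t$. For any $\eta>0$,

$$P_n(|\tilde U_n|\le t_n)\ge P(|U_n^*|\le t_n-\eta)-o(1)\ge P(|N|\le t_n)-\eta-o(1).$$

By Pólya's theorem, $P_n(|\hat U_n|\le t_n)=P(|N|\le t_n)+o(1)$. Let $\eta\downarrow0$. ∎

### B.3 Theorem 3

**Outline.** For part 1 we show that a narrow circular cone causes a loss, and then approximate the cone by finitely many inequalities. Part 2 is a direct calculation.

**Step 1.** Write $x=(x_1,x_{-1})\in\mathbb R\times\mathbb R^{d-1}$. For small $\psi>0$, put $\epsilon=\sin\psi$ and $L=\epsilon^{-1/4}$, and let

$$C=\{x:\ \|x_{-1}\|\le(x_1+L)\tan\psi\}.$$

Let $Z\sim N(0,I_d)$, and let $U$ be the first coordinate of $Z-\omega r_C(Z)$. When $Z_1>-L$, the formula for projection onto a circular cone gives

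$$U=Z_1+\omega\epsilon\big(\|Z_{-1}\|\cos\psi-\epsilon(Z_1+L)\big)^+.$$

Therefore

$$U=(1-\omega\epsilon^2)Z_1+\epsilon V_\epsilon,\qquad V_\epsilon=\omega\big(\|Z_{-1}\|\cos\psi-\epsilon L\big),$$

unless $|Z_1|\ge L$ or $\|Z_{-1}\|\le2L\tan\psi$. The first of these events has probability $o(\epsilon^2)$. The second has probability $O(\epsilon^{3(d-1)/4})$, which is $o(\epsilon^2)$ because $d\ge4$. Lemma D.2, with $c=2\omega$ and $v=\omega^2(d-1)$, gives

$$P(|U|\le t)=P(|N|\le t)-\epsilon^2t\phi(t)\,\omega\{\omega(d-1)-2\}+o(\epsilon^2).$$

Fix $\psi$ so small that $P(|U|\le t)<P(|N|\le t)$.

**Step 2.** Let $y_1,y_2,\dots$ be dense in the unit sphere of $\mathbb R^{d-1}$. Let $K_m$ be the polyhedron defined by $x_1+L\ge0$ and by $y_l^\top x_{-1}\le(x_1+L)\tan\psi$ for $l\le m$. These sets decrease to $C$.

For each $z$, the sequence $\Pi_{K_m}z$ is bounded. Its limit points lie in $C$ and are no farther from $z$ than $\Pi_Cz$ is. Hence $\Pi_{K_m}z\to\Pi_Cz$. By Fatou's lemma, the strict inequality of Step 1 persists when $C$ is replaced by $K_m$ with $m$ large.

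Write $K_m=\{x:Bx+h\ge0\}$, with $x_1+L\ge0$ as its first inequality. Then $h\ge0$, and $B$ has rank $d$ for large $m$. Take $g=BW+h/\sqrt n$ with $W\sim N(0,I_d)$. In Lemma D.1 we then have $C_n=K_m$ and $\rho_n=(1,0,\dots,0)^\top$. That lemma and the portmanteau theorem prove part 1, since $\hat U_n$ is exactly standard normal.

**Step 3.** In design (3.1), the last inequality is inactive in the projection of Lemma D.1 with probability tending to one. So the limiting error for $f=g_j$, $j<J$, is $Z_j+\omega Z_j^-$. For $f=g_J$ it is

$$\sqrt{1-\epsilon^2}\,Z_J+\epsilon V,\qquad V=\frac1{\sqrt{J-1}}\sum_{j<J}(Z_j+\omega Z_j^-).\tag{B.4}$$

Each summand has mean $\omega/\sqrt{2\pi}$ and second moment $1-\omega+\omega^2/2$. Thus

$$EV^2=1-\omega+\omega^2\,\frac{J-2+\pi}{2\pi}.$$

This exceeds one exactly when $\omega>2\pi/(J-2+\pi)$. Lemma D.2 with $c=1$ proves part 2. ∎

### B.4 Theorem 4

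Adding a constant to $g_j$ changes neither the weights nor $\hat\sigma_j$. With $s_n=\hat\sigma_j/\sigma_f$, it follows that

$$\mathrm{Err}_n(\omega,P)=P(\tilde U_n>\kappa s_n)+P(\tilde U_n\le\kappa s_n-2\kappa).$$

Condition 3 of Definition 1 gives $s_n\to1$ in probability, uniformly in $P$. The claim for $\omega=0$ follows from the central limit theorem. For $0<\eta<\kappa$, the right side is at most $P(|\tilde U_n|>\kappa-\eta)+o(1)$, uniformly in $P$. Theorem 2 completes part 1 on letting $\eta\downarrow0$.

For part 2, take $j=J$ in design (3.1), with the constant 1 removed. By Lemma D.1, $\tilde U_n$ converges to (B.4) with $\omega=1$, which has a continuous distribution. Since $J\ge6$, we have $EV^2>1$. Lemma D.2 with $t=\kappa$ gives the claim for small $\epsilon$. ∎

### B.5 Theorem 5

**Outline.** Part 1 compares tail probabilities at distant parameter values. Part 2 is an information inequality argument of the kind introduced by Hodges and Lehmann (1951). The other parts follow from these.

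**Step 1.** Fix $j$, $s\in\mathbb R$ and $\eta>0$, and let $D=\{\tilde h_j<s,\ X_j>s+\eta\}$. Let $h$ have $j$th coordinate $c>\max\{s,0\}$ and all other coordinates zero. A change of measure and harmlessness give

$$P_0(D)\,e^{c(s+\eta)-c^2/2}\le P_h(D)\le2(1-\Phi(c-s))\le e^{-(c-s)^2/2}.$$

Hence $P_0(D)\le e^{-c\eta}$. Letting $c\to\infty$ shows that $D$ is a null set. A union over rational $s$ and $\eta$ proves part 1.

**Step 2.** For $h\ne0$, put $a=h/\|h\|$ and $b(s)=E_{sa}\,a^\top(\tilde h-X)$. By harmlessness, $a^\top\tilde h$ has mean squared error at most one under the mean $sa$, for every $s\ge0$. So $b$ is differentiable on $(0,\infty)$, and the Cramér–Rao inequality gives $b^2+(1+b')^2\le1$. In particular, $b'\le-b^2/2$.

If $b(\|h\|)>0$, then $b$ is positive on $(0,\|h\|]$ and $(1/b)'\ge1/2$ there. Thus $\|h\|\,b(\|h\|)\le2$, and this bound is trivial if $b(\|h\|)\le0$. Together with part 1, it is part 2.

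**Step 3.** Put $Z=X-h$, $\Delta=\tilde h-X\ge0$ and $u=\sqrt{2\ln d}$. Completing a square gives

$$(Z_j+\Delta_j)^2\ge Z_j^2-2u\Delta_j-\{(-Z_j-u)^+\}^2.$$

The last term has expectation at most $e^{-u^2/2}/2=1/(2d)$. By part 2, $\sum_jE_h\Delta_j\le2/c$. Summing over $j$ proves part 3.

**Step 4.** The laws $P_h$ have the same null sets. Suppose that $\tilde h\ge0$ almost surely. Then $\tilde h\ge X^+$ by part 1. Take $h=0$ and $a=(1,1,1,1,0,\dots,0)/2$. Harmlessness implies that $V=\frac12\sum_{j\le4}X_j^+$ is stochastically no larger than $|N|$. Both variables have mean $\sqrt{2/\pi}$, so they have the same distribution. This is impossible, since $P(V=0)=1/16$. ∎

## C Technical Lemmas for Projections

We keep the notation $z(\alpha)$ and $\nu$ of Appendix B.1. The first lemma compares $C$ with a line that makes the same correction in direction $a$ at one point of the meridian. At suitable higher points, $C$ makes at least as large a correction.

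**Lemma C.1.** *Let $C$ be closed and convex with $0\in C$. Let $-\pi/2\le\alpha_0<\alpha_1\le\pi/2$, and put $\beta=(\alpha_0+\alpha_1)/2$. Suppose that $0\le\beta<\psi<\pi/2$, that $\cos(\alpha_0-2\psi)\ge0$, and that*

$$a^\top r_C(z(\alpha_0))=\sin\psi\cos(\alpha_0-\psi)>0.$$

*Then $a^\top r_C(z(\alpha_1))\ge\sin\psi\cos(\alpha_1-\psi)$.*

*Proof.* **Step 1: Coordinates.** Define the orthonormal vectors $u=a\sin\psi+e\cos\psi$ and $v=a\cos\psi-e\sin\psi$, so that $a=u\sin\psi+v\cos\psi$. For $i=0,1$, we have

$$z_i:=z(\alpha_i)=c_iu+s_iv,\qquad c_i=\cos(\alpha_i-\psi),\quad s_i=\sin(\alpha_i-\psi).$$

The hypotheses give $c_0>0$ and $s_0<0$. With $\gamma=(\alpha_1-\alpha_0)/2$,

$$L:=s_1-s_0=2\sin\gamma\cos(\psi-\beta)>0,\qquad 0<c_1-c_0=L\tan(\psi-\beta)\le L\tan\psi.\tag{C.1}$$

Define $\zeta,\xi\in\mathbb R^d$ by $\Pi_Cz_0=s_0v+\zeta$ and $\Pi_Cz_1=s_1v+\xi$. Then $r_C(z_0)=c_0u-\zeta$ and $r_C(z_1)=c_1u-\xi$. By hypothesis $a^\top\zeta=0$, and we must show that $a^\top\xi\le0$. With $\eta=e^\top\zeta$, we have $u^\top\zeta=\eta\cos\psi$ and $v^\top\zeta=-\eta\sin\psi$.

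**Step 2: Using $0\in C$.** Inequality (A.1) at $z_0$, with $x=0$, reads

$$\|\zeta\|^2\le\eta\,(c_0\cos\psi+s_0\sin\psi).$$

The factor in parentheses equals $\cos(\alpha_0-2\psi)\ge0$, and it is at most $c_0\cos\psi$. So either $\zeta=0$ or $\eta>0$. In both cases,

$$\eta\ge0,\qquad\|\zeta\|^2\le\eta\,c_0\cos\psi.\tag{C.2}$$

**Step 3: Comparing the two projections.** Put $\lambda=(c_1+L\tan\psi)/c_0$. By (C.1),

$$0<(\lambda-1)c_0\le2L\tan\psi.\tag{C.3}$$

Apply (A.1) at $z_1$ with $x=\Pi_Cz_0$, and at $z_0$ with $x=\Pi_Cz_1$. Adding $\lambda$ times the second inequality to the first gives

$$\begin{aligned}0&\le\big\langle r_C(z_1)-\lambda r_C(z_0),\ \Pi_Cz_1-\Pi_Cz_0\big\rangle\\&=\big\langle-(L\tan\psi)\,u-(\xi-\lambda\zeta),\ Lv+\xi-\zeta\big\rangle\\&=-\frac{L}{\cos\psi}\,a^\top\xi-(\lambda-1)L\eta\sin\psi-\Big\|\xi-\frac{\lambda+1}2\zeta\Big\|^2+\frac{(\lambda-1)^2}4\|\zeta\|^2.\end{aligned}$$

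By (C.2) and (C.3), the last term is at most $\frac12(\lambda-1)L\eta\sin\psi$. The last three terms therefore have a nonpositive sum, and $a^\top\xi\le0$. ∎

**Lemma C.2.** *Let $p\ge1$, $b\ge0$, $\gamma_0>0$ and $b+\gamma_0\le\pi/2$. Put $\tau_0=\arcsin(\cos^pb\,\sin\gamma_0)$. Then $\nu[b-\gamma_0,b+\gamma_0]\ge\nu[-\tau_0,\tau_0]$.*

*Proof.* For $s\in[0,b]$, let

$$\gamma(s)=\arcsin(\sin\tau_0/\cos^ps),\qquad H(s)=\nu[s-\gamma(s),\,s+\gamma(s)].$$

The function $\gamma$ increases from $\tau_0$ to $\gamma_0$, so it suffices to show that $H'\ge0$ on $(0,b)$. There $s+\gamma(s)<\pi/2$, so $x:=\tan s\tan\gamma(s)<1$. Also $\gamma'(s)=px$. Hence

$$H'(s)=\{\cos s\cos\gamma(s)\}^p\big[(1+px)(1-x)^p-(1-px)(1+x)^p\big].$$

If $px\ge1$, the bracket is positive. If $px<1$, its nonnegativity is equivalent to $\operatorname{artanh}(px)\ge p\operatorname{artanh}x$. This holds because $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero. ∎

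## D Technical Lemmas for the Asymptotic Results

Approximations of constrained estimators by projections are classical (e.g., Geyer, 1994). We give a direct proof of one that places no condition on the number or arrangement of the inequalities.

**Lemma D.1.** *Let $P_n\in\mathcal P_d$ be such that $\operatorname{Var}(g)$ has constant rank $k\ge1$. Write $g=Eg+B_nV$, where $V\in\mathbb R^k$ has mean zero and identity covariance. Put $f^\circ=(f-Ef)/\sigma_f$ and*

$$Z_n=\sqrt n\,\bar V,\qquad\rho_n=E(Vf^\circ),\qquad C_n=\{x:\sqrt n\,Eg+B_nx\ge0\}.$$

*Then $0\in C_n$, problem (2.1) is feasible with probability tending to one, and*

$$\tilde U_n=\hat U_n-\omega\,\rho_n^\top r_{C_n}(Z_n)+o_p(1).$$

*Proof.* **Outline.** We solve a quadratic version of (2.1) and show that its weights are close to the empirical likelihood weights. Norms without subscripts are Euclidean.

**Step 1.** Condition 1 of Definition 1 gives $0\in C_n$. Condition 3 bounds the $2+\delta$ moments of $V$ and $f^\circ$. Consequently $Z_n=O_p(1)$, $\max_i\|V_i\|=o_p(\sqrt n)$, and the sample covariance matrix $S$ of the $V_i$ is $I_k+o_p(1)$. With $q_i=np_i-1$, the linear constraints in (2.1) define the convex set

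$$Q=\Big\{q:\ \sum_iq_i=0,\ \ Z_n+n^{-1/2}\sum_iq_iV_i\in C_n\Big\}.$$

The point of $Q$ with smallest norm is

$$q_i^*=n^{-1/2}(V_i-\bar V)^\top S^{-1}(x^*-Z_n),$$

where $x^*$ minimizes $(x-Z_n)^\top S^{-1}(x-Z_n)$ over $C_n$. Since $0\in C_n$, we have $x^*-Z_n=O_p(1)$, $\|q^*\|=O_p(1)$ and $\|q^*\|_\infty=o_p(1)$. Adding the variational inequalities for $x^*$ and $\Pi_{C_n}Z_n$ gives

$$\|x^*-\Pi_{C_n}Z_n\|\le\|I_k-S^{-1}\|\,\|x^*-Z_n\|=o_p(1).$$

By the law of large numbers for triangular arrays,

$$n^{-1/2}\sum_iq_i^*f_i^\circ=-\rho_n^\top r_{C_n}(Z_n)+o_p(1).\tag{D.1}$$

**Step 2.** Work on the event $\|q^*\|_\infty\le1/2$, whose probability tends to one. There $q^*$ gives positive weights, so (2.1) has a unique solution. Write $\acute q_i=n\acute p_i-1$ and $\Delta=\acute q-q^*$.

Since $\sum_i\Delta_i=0$, optimality of $\acute q$ gives $\sum_i\acute q_i\Delta_i/(1+\acute q_i)\le0$. Optimality of $q^*$ gives $\sum_iq_i^*\Delta_i\ge0$. Together these imply

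$$\sum_i\frac{\Delta_i^2}{(1+\acute q_i)(1+q_i^*)}\le\sum_i\frac{q_i^{*2}\Delta_i}{1+q_i^*}\le2\|q^*\|_\infty\|q^*\|\,\|\Delta\|.$$

The left side is at least $\|\Delta\|^2/\{\frac32(\frac32+\|\Delta\|)\}$. Hence

$$\frac{\|\Delta\|}{3/2+\|\Delta\|}\le3\|q^*\|_\infty\|q^*\|=o_p(1),$$

and so $\|\Delta\|=o_p(1)$. By the Cauchy–Schwarz inequality, $n^{-1/2}\sum_i\Delta_if_i^\circ=o_p(1)$. The result follows from (D.1) and the identity $\tilde U_n=\hat U_n+\omega n^{-1/2}\sum_i\acute q_if_i^\circ$. ∎

**Lemma D.2.** *As $\epsilon\downarrow0$, let $\sigma_\epsilon>0$ satisfy $\sigma_\epsilon^2=1-c\epsilon^2+o(\epsilon^2)$. Let $V_\epsilon$ be independent of $N$, with bounded fourth moments and $EV_\epsilon^2\to v$. Then, for each $t>0$,*

$$P(|\sigma_\epsilon N+\epsilon V_\epsilon|\le t)=P(|N|\le t)-\epsilon^2t\phi(t)(v-c)+o(\epsilon^2).$$

*Proof.* Let $G(m,\sigma)=\Phi((t-m)/\sigma)-\Phi((-t-m)/\sigma)$. This function is even in $m$, and its fourth derivative in $m$ is uniformly bounded for $\sigma$ near one. Therefore

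$$E\,G(\epsilon V_\epsilon,\sigma_\epsilon)=G(0,\sigma_\epsilon)+\tfrac12G_{mm}(0,\sigma_\epsilon)\,\epsilon^2EV_\epsilon^2+O(\epsilon^4).$$

Finally, $G(0,\sigma_\epsilon)=G(0,1)+c\epsilon^2t\phi(t)+o(\epsilon^2)$ and $\frac12G_{mm}(0,\sigma_\epsilon)\to-t\phi(t)$. ∎
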